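# Sharp Bounds for the Loss of the Sinc Estimator to Non-negative Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a square integrable density on the line, we compare the mean integrated squared error $S_n$ of the sinc estimator with the best bandwidth and the error $C_n$ of the best non-negative kernel, whose shape may depend on the density and on the sample size $n$. The largest possible value of $S_n/C_n$ is of exact order $\min(m^{4/5},n^{2/3})$ if the kernel may have $m$ modes, and $n^{2/3}$ if there is no restriction. If the characteristic function is $O(|t|^{-p})$, $0\le p<5/2$, the ratio is $o(n^{(10-4p)/(15+24p)})$, and this cannot be improved. For a loss that persists at all large $n$, the sharp exponent is $4/7$, and one square integrable derivative is the threshold at which a persistent loss by a power of $n$ becomes impossible. The proofs use the growth of sums of level sets of the Fourier transform of the kernel.

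*Key words:* Kernel estimation, Sinc kernel, Non-negative kernels, Mean integrated squared error, Lower bounds, Sumsets, Bohr sets

**Contents**

1. Introduction
2. The MISE and the level sets of the kernel
3. Inequalities
4. Comb kernels (examples)
5. Asymptotic comparison under a condition on the characteristic function
6. Comparison at all large sample sizes
7. The rate of conventional estimators and smoothness of the density

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a square integrable density $f$ with characteristic function $\varphi$. We study estimators
$$f_n(x)=\frac1n\sum_{j=1}^nK(x-X_j),\tag{1.1}$$
where the bandwidth is included in $K$, and judge them by the mean integrated squared error (MISE). The sinc estimator has $K(x)=\sin(\delta x)/(\pi x)$, where $1/\delta$ is the bandwidth. Following Glad, Hjort and Ushakov (2007), we call $K$ *conventional* if it is a probability density. We take it to be square integrable but not necessarily symmetric. Put
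$$S_n=\inf_{\delta>0}\operatorname{MISE}(\text{sinc estimator}),\qquad C_n=\inf_{K\ \text{conventional}}\operatorname{MISE}(f_n).\tag{1.2}$$
In both infima the choice may depend on $f$ and $n$.

Davis (1975, 1977) showed that the sinc estimator converges faster than conventional estimators when $f$ is smooth. Glad, Hjort and Ushakov (2007, Theorem 4.1) proved that it has a strictly better order than every fixed conventional kernel as soon as $|\varphi(t)|=o(|t|^{-5/2})$. They argue that it is a good choice for non-smooth densities and moderate samples as well; see also Hjort and Ushakov (1999). This raises the question of how much it can lose when their condition fails.

The best signed kernel for given $f$ and $n$ was found by Watson and Leadbetter (1963). Cline (1990) showed that it is asymptotically more efficient than any fixed shape for a class of characteristic functions that behave like a Fourier series times a regularly varying function. Devroye (1988) gave lower bounds for the $L_1$ error of kernels depending on $n$. For non-negative kernels, the barrier $n^{-4/5}$ goes back to Rosenblatt (1956). That barrier is a lower bound for $C_n$ which does not grow as $f$ becomes rougher. We know of no earlier sharp bounds for $S_n/C_n$ in the non-smooth case.

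In Section 3 we prove that, with an absolute constant $c$ and for all $f$ and $n$,
$$\frac{S_n}{\int f^2}\le c\,n^4\left(\frac{C_n}{\int f^2}\right)^6.\tag{1.3}$$
Thus the sinc estimator loses at most a factor of order $n^{2/3}$. Against kernels with $m$ modes it also loses at most a factor of order $m^{4/5}$. Section 4 shows that these bounds are attained up to constants.

In Section 5 we find the exact exponent of the worst loss when $|\varphi(t)|=O(|t|^{-p})$. It is positive for every $p<5/2$. So, when the shape of the competing kernel may change with $n$, the exponent $5/2$ cannot be lowered even if one asks only for a bounded loss.

The examples of Section 5 lose along a subsequence of sample sizes. In Section 6 we construct densities for which $C_n=O(n^{-4/7})$ while $S_n$ tends to zero arbitrarily slowly, and we prove that $4/7$ is the largest possible exponent of a loss at all large $n$. We also show that such a persistent loss is bounded if $f'\in L_2$, but can be a power of $n$ for every smaller order of smoothness. In Section 7 we determine what a rate $C_n=O(n^{-\gamma})$, $2/3\le\gamma<4/5$, implies about $f$ and about the sinc estimator.

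All our examples are densities with rapid periodic oscillations, and we make no attempt to find the best numerical constants.

## 2. The MISE and the level sets of the kernel

We write $R(g)=\int g^2$, $R=R(f)$, and $|E|$ for Lebesgue measure. The notation $X\lesssim Y$ means $X\le cY$, and $X\asymp Y$ means that also $Y\lesssim X$. In Sections 2–4 the constant $c$ is absolute. Put
$$\mu(E)=\frac1{2\pi}\int_E|\varphi(t)|^2dt,\qquad T(\delta)=\mu\{|t|>\delta\}.$$
The MISE of the sinc estimator is (Davis, 1977)
$$T(\delta)+\frac1{2\pi n}\int_{-\delta}^{\delta}(1-|\varphi(t)|^2)\,dt.\tag{2.1}$$
Hence
$$S_n\le T(\delta)+\frac{\delta}{\pi n}\quad\text{for every }\delta>0.\tag{2.2}$$
In particular $S_n\le R$ and $S_n\to0$. If $T(\delta)=O(\delta^{-2\beta})$, then $S_n=O(n^{-2\beta/(2\beta+1)})$, and the same holds with $o$ in place of $O$.

For a conventional kernel $K$ with characteristic function $\psi$, the MISE is (Watson and Leadbetter, 1963)
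$$M=\int|1-\psi|^2d\mu+\frac1n\left[R(K)-\int|\psi|^2d\mu\right].\tag{2.3}$$
The two terms are the integrated squared bias and the integrated variance. It follows that $C_n$ is non-increasing and $nC_n$ is non-decreasing, so
$$C_{n+1}\le C_n\le2C_{n+1}.\tag{2.4}$$
Also $C_n\to0$, by consistency of the usual kernel estimator.

Throughout, $M$ denotes the MISE of the conventional kernel under consideration, and
$$\rho(t)=(1-\operatorname{Re}\psi(t))^{1/2},\qquad A(r)=\{t:\rho(t)\le r\}.$$
The function $\rho$ is even and continuous, $\rho(0)=0$, and $\rho(t)\to1$ as $|t|\to\infty$. So $A(r)$ is a compact symmetric neighbourhood of zero for $0<r<1$.

**Lemma 2.1.**

*(i) $\rho(s+t)\le\rho(s)+\rho(t)$ for all $s,t$.*

*(ii) $\int\rho^4d\mu\le M$. Hence $\mu\{\rho>r\}\le M/r^4$, and every set $E$ with $\mu(E)>0$ contains a point at which $\rho^4\le M/\mu(E)$.*

*(iii) $|A(r)|\ge r(R^5/M)^{1/4}$ for $r\ge r_0=(2M/R)^{1/4}$.*

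*(iv) $|A(1/2)|\lesssim R(K)\lesssim nM$.*

**Proof.** If $Y$ has density $K$, then $\rho(t)^2=\frac12\mathrm E|1-e^{itY}|^2$, and (i) is Minkowski's inequality. Part (ii) follows from $\rho^2\le|1-\psi|$ and (2.3).

By (ii), $|A(r_0)|\ge2\pi\mu(A(r_0))\ge\pi R$. By (i), $A(kr_0)$ contains the dilation of $A(r_0)$ by a positive integer $k$. Therefore
$$|A(kr_0)|\ge k\pi R.\tag{2.5}$$
Taking $k=\lfloor r/r_0\rfloor\ge r/(2r_0)$ gives (iii).

Since $|\psi|\ge3/4$ on $A(1/2)$, we have $R(K)\ge9|A(1/2)|/(32\pi)$. By (2.3), $R(K)\le nM+R$. This proves (iv) if $M\ge2^{-13}R$. Otherwise $r_0<1/8$, and (2.5) with $k=4$ gives $R(K)\ge9R/8$. Then $R\le8nM$, and (iv) follows again. ∎

The next lemma is the main tool. It says that the sets $A(r)$ either grow quadratically in $r$ or are contained in short intervals. We use the theorem of Raikov (1939), see also Kneser (1956): non-empty compact subsets $E,F$ of a circle of length $D$ satisfy
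$$|E+F|\ge\min(D,|E|+|F|).\tag{2.6}$$
The device of reducing a set modulo its extreme point comes from additive number theory; see Ruzsa (1991) and Lev (1996).

**Lemma 2.2.** *There is an absolute constant $c_1$ such that, for every $0<r\le1/4$, at least one of the following holds:*

*(a) $T(c_1rnM)\le M/r^4$, and consequently $S_n\lesssim M/r^4$;*

*(b) $|A(r)|\le c_1r^2nM$.*

**Proof.** Put $A=A(r)$, $D=\max A$ and $k=\lfloor1/(4r)\rfloor\ge1/(8r)$. The image of $A$ in $\mathbb R/D\mathbb Z$ has measure at least $|A\cap[0,D)|=|A|/2$. Let $E=A+\dots+A$ with $k$ summands. By (2.6), the image of $E$ has measure at least $\min(D,k|A|/2)$.

The set $E+\{D,2D,\dots,kD\}$ lies in $A(2kr)\subset A(1/2)$. It contains at least $k$ points of every residue class that meets $E$. Hence
$$nM\gtrsim|A(1/2)|\ge k\min\left(D,\frac{k|A|}2\right)\ge\min\left(\frac D{8r},\frac{|A|}{128r^2}\right).$$
So either (b) holds or $D\le c_1rnM$. In the latter case $\rho>r$ for $|t|>c_1rnM$, and (a) follows from Lemma 2.1(ii) and (2.2). ∎

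## 3. Inequalities

**Theorem 3.1.** *For every square integrable density and every $n$,*
$$\frac{C_n}{R}\gtrsim n^{-4/5},\qquad \frac{S_n}R\lesssim n^4\left(\frac{C_n}R\right)^6.\tag{3.1}$$

The first inequality is the classical barrier, in the uniform form needed below.

**Proof.** A change of scale multiplies $S_n$, $C_n$ and $R$ by the same factor, so we may take $R=1$. Fix a conventional kernel. If $M\le1/32$, then Lemma 2.1(iii) and (iv) give $M^{-1/4}\lesssim nM$. Thus $n^4M^5\gtrsim1$ in all cases, which is the first inequality.

Put $r=(bn^4M^5)^{-1/4}$, where $b>c_1^4$ is an absolute constant so large that $r\le1/4$. Then $M/r^4=bn^4M^6$. If $r<r_0$, then $M/r^4>1/2\ge S_n/2$.

If $r\ge r_0$, alternative (b) of Lemma 2.2 together with Lemma 2.1(iii) would give $rM^{-1/4}\le c_1r^2nM$. This means $b\le c_1^4$, which is false. So (a) holds.

In both cases $S_n\lesssim n^4M^6$, and it remains to take the infimum over $K$. ∎

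**Corollary.** *For every square integrable density and every $n$,*
$$\frac{S_n}{C_n}\lesssim n^{2/3}\left(\frac{S_n}{R}\right)^{5/6}\le n^{2/3}.\tag{3.2}$$

We say that $K$ has *at most $m$ modes* if every set $\{K>y\}$, $y>0$, is a union of at most $m$ intervals. Let $C_{n,m}$ be the infimum of the MISE over conventional kernels of this kind.

**Theorem 3.2.** *For every square integrable density and all $n$ and $m$,*
$$S_n\lesssim\min(m^{4/5},n^{2/3})\,C_{n,m}.\tag{3.3}$$

**Proof.** In view of (3.2), it suffices to prove $S_n\lesssim m^{4/5}M$ for a kernel with at most $m$ modes. Let $\langle y\rangle$ be the distance from $y$ to $2\pi\mathbb Z$. Take $r\le1/4$ and $t\in A(r)$, $t>0$, and put $G=\{x:\langle tx\rangle\le\pi r\}$. Since $1-\cos y\ge2\langle y\rangle^2/\pi^2$, Markov's inequality gives $\int_GK\ge1/2$.

An interval $J$ satisfies $|J\cap G|\le r|J|+2\pi r/t$. Therefore, with $E_y=\{K>y\}$ and $\ell=2\pi rm/t$,
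$$|E_y\cap G|\le r|E_y|+\min(|E_y|,\ell).$$
Integrate over $y>0$, and let $K^*$ be the decreasing rearrangement of $K$ on $(0,\infty)$. We get
$$\frac12\le r+\int_0^\ell K^*\le\frac14+\sqrt{\ell R(K)}.$$
Hence $t\le32\pi rmR(K)\lesssim rmnM$ for every $t\in A(r)$. Lemma 2.1(ii) and (2.2) now give $S_n\lesssim(r^{-4}+rm)M$. Take $r=m^{-1/5}/4$. ∎

In particular, the sinc estimator loses at most an absolute constant factor to any unimodal conventional kernel, for every $f$ and every $n$.

## 4. Comb kernels (examples)

Let $g(x)=(1-\cos x)/(\pi x^2)$. This density has characteristic function $\Delta(t)=(1-|t|)_+$. All our examples have the form
$$f(x)=\Big(1-\sum_jb_j\Big)g(x)+\sum_jb_jW_j\,g(W_jx)(1+\cos N_jx),\tag{4.1}$$
where $b_j>0$, $W_j\ge1$, $N_j\ge4W_j$ and $\sum_jb_jW_j\le1/2$. Such an $f$ is a bounded continuous density. Its $j$-th component has Fourier transform
$$b_j\left[\Delta\Big(\frac t{W_j}\Big)+\frac12\Delta\Big(\frac{|t|-N_j}{W_j}\Big)\right]\tag{4.2}$$
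and $L_2$ norm of order $a_j=b_jW_j^{1/2}$. When all $W_j=1$, formula (4.1) becomes $f(x)=g(x)(1+\sum_ja_j\cos N_jx)$.

**Lemma 4.1.** *For the density (4.1) and all $j$ and $n$,*
$$T(N_j/2)\gtrsim a_j^2,\qquad S_n\gtrsim\min(a_j^2,N_j/n).$$

**Proof.** All the functions (4.2) are non-negative, which gives the first bound. Thus (2.1) is $\gtrsim a_j^2$ for $\delta\le N_j/2$. Since $0\le\varphi(t)\le1/2$ for $|t|\ge1$, the second term of (2.1) is $\gtrsim N_j/n$ for $\delta\ge N_j/2$. ∎

Take $h>0$, a finite set $I$ of indices, and numbers $0<w_j\le1$, $j\in I$. The corresponding *comb kernel* is the uniform density on the Bohr set
$$G=\{x:\ |x|\le h,\ \langle N_jx\rangle\le w_j\text{ for }j\in I\}.$$
We say that it is *tuned* to the frequencies $N_j$, $j\in I$, with widths $w_j$.

**Lemma 4.2.** *The comb kernel satisfies $\rho(t)\le h|t|$ for all $t$, $\rho(N_j)\le w_j$ for $j\in I$, and*
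$$R(K)\le\frac1h\prod_{j\in I}\frac{2\pi}{w_j}.\tag{4.3}$$
*For the density (4.1), its integrated squared bias $B$ satisfies*
$$B^{1/2}\lesssim h^2+\sum_ja_j\min\big(1,\rho(N_j)+hW_j\big)^2.\tag{4.4}$$

**Proof.** The bounds for $\rho$ follow from $1-\cos y\le\langle y\rangle^2/2$.

For (4.3) we use the standard averaging argument (Tao and Vu, 2006, Section 4.4). Let $\theta_j$ be independent and uniform on $[0,2\pi]$. The set of $x\in[0,h]$ with $\langle N_jx-\theta_j\rangle\le w_j/2$ for all $j\in I$ has mean measure $h\prod(w_j/2\pi)$. Choose the $\theta_j$ so that its measure is at least this mean. Translating the set by minus one of its own points moves it into $G$. Since $R(K)=1/|G|$, we obtain (4.3).

The kernel is symmetric, so $|1-\psi|=\rho^2\le2$. On the support of (4.2) we have $\rho\le\rho(N_j)+hW_j$, and on the support of $\Delta$ we have $\rho\le h$. The triangle inequality in $L_2$ gives (4.4). ∎

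We shall repeatedly use that $M\le B+R(K)/n$, and that the $j$-th term in (4.4) is at most $a_j$ and at most $4a_jh^2N_j^2$.

**Theorem 4.1.** *Let $f(x)=g(x)(1+a\cos4nx)$, $0<a\le1/2$, so that $R\asymp1$.*

*(i) If $a\ge n^{-2/5}$, then $S_n\asymp n^4C_n^6\asymp a^2$.*

*(ii) If $a=1/2$, then $S_n/C_{n,m}\asymp\min(m^{4/5},n^{2/3})$ for every $m$.*

**Proof.** Lemma 4.1 gives $S_n\gtrsim a^2$. We use comb kernels tuned to $4n$.

(i) Take $h=(a^{1/2}/n)^{1/6}$ and $w=h/a^{1/2}\le1$. Then $B\lesssim h^4$ and $R(K)/n\lesssim1/(nhw)=h^4$. Hence $n^4C_n^6\lesssim n^4h^{24}=a^2$, and Theorem 3.1 gives the remaining inequalities.

(ii) Put $\ell=\min(m,n^{5/6})$, $w=\ell^{-1/5}$ and $h=\ell/(4n)\le w$. The set $G$ consists of at most $2\lfloor(m+1)/(2\pi)\rfloor+1\le m$ intervals, and $M\lesssim w^4+1/(nhw)\lesssim\ell^{-4/5}$. Theorem 3.2 gives the opposite inequality. ∎

Thus (1.3) is sharp over the whole range $n^{-4/5}\lesssim S_n/R\lesssim1$, and (3.3) is sharp for all $n$ and $m$.

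**Remark.** The loss in our examples cannot be removed by a data-driven bandwidth. Let $\varphi_n$ be the empirical characteristic function and $Z=\pi^{-1}\int_1^{N_j/2}|\varphi_n-\varphi|^2dt$. For every $\delta$, the integrated squared error of the sinc estimator is at least $\min(T(N_j/2),Z)$. We have $\mathrm EZ\gtrsim N_j/n$ and $\mathrm EZ^2\lesssim(N_j/n)^2$. By the Paley–Zygmund inequality, the lower bound of Lemma 4.1 holds for random $\delta$ too.

Nor does another fixed kernel help. Suppose $K_0\in L_1\cap L_2$ integrates to one; it may, for instance, be a superkernel. Its transform has modulus at most $1/2$ for $|t|>t_0$, say. With bandwidth $h$ its MISE is at least $T(t_0/h)/4+R(K_0)/(nh)-O(1/n)$. By (2.2), this is at least $c(K_0)S_n-O(1/n)$.

## 5. Asymptotic comparison under a condition on the characteristic function

From now on $f$ is a fixed square integrable density, and constants may depend on $f$ and on fixed exponents unless we say otherwise. By (2.2) and (3.1),
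$$T(\delta)=O(\delta^{-4})\quad\text{implies}\quad S_n=O(n^{-4/5})=O(C_n).\tag{5.1}$$
This covers the cases $|\varphi(t)|=O(|t|^{-5/2})$ and $\int t^4d\mu<\infty$.

**Lemma 5.1.** *(i) There is a constant $c_f$ such that, for all $n$, all conventional kernels and all $t$,*
$$\rho(t)\le c_fM^{1/4}(1+|t|).$$

*(ii) Suppose that $\int t^4d\mu=\infty$. For every $\varepsilon>0$ there is $\tau=\tau(f,\varepsilon)>0$ such that $M/r^4\le\tau$ implies $|A(r)|\ge r/(\varepsilon M^{1/4})$. For such $r$, alternative (b) of Lemma 2.2 implies*
$$nM^{5/4}\ge\frac1{c_1\varepsilon r}.\tag{5.2}$$

**Proof.** Choose $\eta>0$ with $|\varphi|^2\ge1/2$ on $[-\eta,\eta]$. Then $\int_{-\eta}^\eta\rho^4dt\le4\pi M$. For $0\le t\le\eta$, take the $L_4$ norm in $s\in[0,\eta]$ of the inequality $\rho(t)\le\rho(s)+\rho(t-s)$. This gives $\rho(t)\le2(4\pi M/\eta)^{1/4}$, and (i) follows by subadditivity.

For (ii), choose $H$ with $\int_{-H}^Ht^4d\mu\ge\varepsilon^{-4}$. By Lemma 2.1(ii), there is $t_0\in(0,H]$ with $\rho(t_0)\le\varepsilon t_0M^{1/4}$. Dividing $|t|$ by $t_0$ with remainder, we get
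$$\rho(t)\le M^{1/4}\big(\varepsilon|t|+c_f(1+H)\big).$$
If $c_f(1+H)M^{1/4}\le r/2$, then $A(r)$ contains all $t$ with $|t|\le r/(2\varepsilon M^{1/4})$. ∎

**Theorem 5.1.** *Let $0\le p<5/2$ and*
$$\kappa=\frac{10-4p}{15+24p}.$$

*(i) If $f\in L_2$ and $|\varphi(t)|=O(|t|^{-p})$, then $S_n/C_n=o(n^\kappa)$.*

*(ii) For every positive sequence $\varepsilon_n\to0$ there is a bounded continuous density with $|\varphi(t)|=O(|t|^{-p})$ such that $S_n/C_n\ge\varepsilon_nn^\kappa$ for infinitely many $n$.*

**Proof.** (i) For $p=0$ use (3.2) and $S_n\to0$. Let $p>0$ and $|\varphi(t)|\le L|t|^{-p}$. By (5.1) we may assume that $\int t^4d\mu=\infty$.

Fix $\theta>0$, and put $Q=\theta n^\kappa$ and $r=Q^{-1/4}$. Take a kernel with $M\le2C_n$. It suffices to show that $S_n\le cQM$ for large $n$, with $c$ absolute. Choose $\varepsilon$ so that
$$c_1L^2(c_1\varepsilon)^{8p/5}\theta^{-3/2-12p/5}\le1,\tag{5.3}$$
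and let $\tau$ be as in Lemma 5.1(ii).

If $QM>\tau$, the claim holds for large $n$ because $S_n\to0$. It also holds under alternative (a) of Lemma 2.2. In the remaining case we have (b) and (5.2). Then
$$\delta=nQM\ge(c_1\varepsilon)^{-4/5}n^{1/5}Q^{6/5}.$$
Splitting $\{|t|>\delta\}$ into its parts outside and inside $A(r)$, we find
$$T(\delta)\le QM+L^2\delta^{-2p}|A(r)|\le QM\left(1+c_1L^2nQ^{-3/2}\delta^{-2p}\right).$$
Since $\kappa(3/2+12p/5)=1-2p/5$, the second term in the brackets is at most the left-hand side of (5.3). By (2.2), $S_n\le3QM$.

(ii) Put $\beta=4p/5$ and $\sigma=2\beta/(1+2\beta)<4/5$, so that $\kappa=2/3-5\sigma/6$. We construct a density (4.1) inductively, starting from $\eta_1=1/4$.

Given $\eta_k$ and $N_1,\dots,N_{k-1}$, put $\Lambda_k=1+\sum_{j<k}N_j^2$. For a large integer $n_k>n_{k-1}$ define
$$N_k=n_k^{1/(1+2\beta)},\qquad W_k=N_k^{2p/5},\qquad b_k=\eta_kN_k^{-p}.$$
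Then $a_k=\eta_kN_k^{-\beta}=\eta_kn_k^{-\sigma/2}$ and $a_kW_k^2\le1$. We take $n_k$ so large that
$$N_k\ge4W_k,\qquad a_k\ge n_k^{-2/5},\qquad k\varepsilon_{n_k}\le\eta_k^{5/3}\Lambda_k^{-2}.$$
Finally, put $h_k=(a_k^{1/2}/n_k)^{1/6}$ and $\eta_{k+1}=\min(\eta_k,h_k^2)/2$.

We have $\sum b_kW_k\le\sum\eta_k\le1/2$. For $|t|\ge1$, $|\varphi(t)|\le\sum_{2N_k\ge|t|}b_k\le(2/|t|)^p$.

At $n=n_k$, use the comb kernel with $h=h_k$, tuned to $N_k$ with width $h_k/a_k^{1/2}\le1$. In (4.4) the terms with $j<k$ contribute at most $4\Lambda_kh_k^2$. The term $j=k$ contributes at most $4h_k^2$, and those with $j>k$ at most $h_k^2$. Also $R(K)/n_k\lesssim h_k^4$. Thus $C_{n_k}\lesssim\Lambda_k^2h_k^4$, while $S_{n_k}\gtrsim a_k^2$ by Lemma 4.1. Therefore
$$\frac{S_{n_k}}{C_{n_k}}\gtrsim\Lambda_k^{-2}a_k^{5/3}n_k^{2/3}=\Lambda_k^{-2}\eta_k^{5/3}n_k^\kappa\ge k\varepsilon_{n_k}n_k^\kappa.\qquad∎$$

**Corollary.** *If $f$ is absolutely continuous and $f'\in L_2$, then $S_n/C_n=o(n^{1/9})$. No smaller order is valid for all such densities.*

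**Proof.** Here $T(\delta)=o(\delta^{-2})$, so $S_n=o(n^{-2/3})$, and (3.2) applies. The example above with $p=5/4$ has $\kappa=1/9$. Its derivative is in $L_2$ because $\sum a_kN_k<\infty$. ∎

## 6. Comparison at all large sample sizes

A comb kernel tuned to one frequency has the error of a two-dimensional kernel estimator, which explains the exponent $2/3$. A loss at every sample size requires passing from one frequency to the next. During the passage the kernel is tuned to both, and the three-dimensional exponent $4/7$ appears. The next theorem shows that this exponent is exact.

**Theorem 6.1.** *(i) For every square integrable density,*
$$\liminf_{n\to\infty}n^{-4/7}S_n/C_n=0.$$

*(ii) For every positive sequence $\varepsilon_n\to0$ there is a bounded continuous density with $C_n=O(n^{-4/7})$ and $S_n/\varepsilon_n\to\infty$. In particular, $S_n/C_n\ge\varepsilon_nn^{4/7}$ for all large $n$.*

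**Proof.** (i) Suppose that the lower limit is positive. By (5.1), $T(\delta)>0$ for all $\delta$. For large $\delta$ put $\tau_1=T(\delta)\le1$ and $\tau_2=T(\delta^2)$, and choose $\delta_0<\delta$ with $T(\delta_0)=2\tau_1$. By (2.4), there is $n$ with $\delta_0^{-4}\le C_n\le2\delta_0^{-4}$. Both $\delta_0$ and $n$ tend to infinity with $\delta$.

Take a kernel with $M\le2C_n$. By Lemma 2.1(ii), there are $t_1\in(\delta_0,\delta]$ and $t_2>\delta^2$ with
$$\rho(t_i)\le\sqrt2\,\delta_0^{-1}\tau_i^{-1/4},\qquad i=1,2.$$
For $0<\eta<1/2$ consider the intervals
$$[0,\eta\delta_0)+j_1t_1+j_2t_2,\qquad j_i\in\mathbb Z,\quad0\le j_i\le\eta\delta_0\tau_i^{1/4}.$$
They are disjoint, because $\eta\delta_0<t_1$ and $\eta\delta_0+j_1t_1\le2\eta\delta^2<t_2$. On these intervals, by Lemmas 2.1(i) and 5.1(i),
$$\rho\le\sqrt2\,c_f(\delta_0^{-1}+\eta)+2\sqrt2\,\eta.$$
This is at most $1/2$ if $\eta$ is small, depending only on $f$, and $\delta$ is large. Lemma 2.1(iv) then gives $nM\gtrsim\delta_0^3(\tau_1\tau_2)^{1/4}$, that is,
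$$n^{4/7}C_n\gtrsim(\tau_1\tau_2)^{1/7}.$$

By (2.2) and the first inequality in (3.1), $S_n\le2\tau_1+\delta_0/(\pi n)\lesssim\tau_1+C_n$. Hence
$$n^{-4/7}S_n/C_n\lesssim(\tau_1^6/\tau_2)^{1/7}+n^{-4/7}.$$
Our assumption now implies $T(\delta^2)\lesssim T(\delta)^6$, so $T(\delta^2)\le T(\delta)^4$ for all large $\delta$.

Fix a large $\delta_1$ with $T(\delta_1)<1$. Then $T(\delta_1^{2^j})\le T(\delta_1)^{4^j}$ for all $j$. As $T$ is monotone, it decreases faster than every power of $\delta$. By (5.1), $S_n/C_n$ is bounded, a contradiction.

(ii) Take (4.1) with $W_k=1$ and $a_k=N_{k-2}^{-2}$, $k\ge1$, where $N_{-1}=2$ and $N_0=4$. Choose $N_k\ge2N_{k-1}$ successively, so large that $k\varepsilon_n\le N_{k-1}^{-4}$ for all $n>N_k$. For $N_k<n\le N_{k+1}$, Lemma 4.1 gives $S_n\gtrsim a_{k+1}^2\ge k\varepsilon_n$.

To bound $C_n$, put $u=n^{-1/7}$ and now choose $k$ with $N_{k-1}\le1/u<N_k$. Use the comb kernel tuned to $N_k$ and $N_{k+1}$, with
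$$h=u/N_{k-1},\qquad w_k=u,\qquad w_{k+1}=uN_{k-1}.$$
In (4.4), the terms with $j<k$ contribute $\lesssim h^2N_{k-1}^2=u^2$. The terms $j=k$ and $j=k+1$ contribute $\lesssim u^2$, and those with $j\ge k+2$ contribute $\lesssim N_k^{-2}\le u^2$. By (4.3), $R(K)\lesssim u^{-3}$. Thus $C_n\lesssim u^4+u^{-3}/n=2n^{-4/7}$. ∎

We next find how much smoothness excludes a persistent loss. The answer is one derivative, although by the corollary of Theorem 5.1 a loss along a subsequence is then still possible.

**Theorem 6.2.** *(i) There is an absolute constant $c$ such that $\liminf_{n\to\infty}S_n/C_n\le c$ whenever $f\in L_2$ and $\liminf_{\delta\to\infty}\delta^2T(\delta)=0$. This condition holds if $f$ is absolutely continuous and $f'\in L_2$.*

*(ii) For every $0<\beta<1$ there are $\lambda>0$ and a bounded continuous density with $T(\delta)=O(\delta^{-2\beta})$ such that $S_n/C_n\ge n^\lambda$ for all large $n$.*

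**Proof of (i).** Implied constants in this proof are absolute. If $T$ vanishes at some point, then $S_n=O(1/n)$ and the ratio tends to zero. Otherwise, minimizing $\delta^2T(\delta)$ over longer and longer intervals, we find a sequence of values $H\to\infty$ such that, with $\tau=T(H)$,
$$H^2\tau\to0,\qquad\delta^2T(\delta)\ge H^2\tau\quad\text{for }1\le\delta\le H.$$
Let $n$ be the least integer with $2C_n\le\tau/22^4$. Then $n\to\infty$, and $C_n\asymp\tau$ by (2.4). Take a kernel with $M\le2C_n$, and put $b=(M/(H^2\tau))^{1/4}$, so that $b\sqrt H\le1/22$.

Let $\rho^*(t)=\max_{0\le s\le t}\rho(s)$. By subadditivity, for $t,u>0$,
$$\rho^*(t)\le\rho^*(u)+\frac tu\,\rho(u)\le\Big(1+\frac tu\Big)\rho^*(u).\tag{6.1}$$
Lemma 5.1(i) gives $\rho^*(1)\le2c_f(H^2\tau)^{1/4}b\le8b$ for large $H$. So there is a largest $\delta\in[1,H]$ with $\rho^*(\delta)\le8b\sqrt\delta$. By Lemma 2.1(ii), there is $u=\Theta\delta$, $\Theta>1$, with
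$$\rho(u)\le(M/T(\delta))^{1/4}\le b\sqrt\delta.$$
By (6.1), $\rho^*(u)\le16\Theta b\sqrt\delta$. Applying (6.1) again, with $t=16\Theta u=16\Theta^2\delta$, we get
$$\rho^*(t)\le32\Theta b\sqrt\delta=8b\sqrt t.$$
The maximality of $\delta$ forces $t>H$. With $k=\sqrt{H/\delta}\ge1$, this means $u>k\delta/4$.

The intervals $[0,k\delta/4)+ju$, for integers $0\le j\le k$, are therefore disjoint. Their total length is at least $k^2\delta/4=H/4$. On them
$$\rho\le(1+k/4)\,8b\sqrt\delta+kb\sqrt\delta\le11b\sqrt H\le1/2.$$
Lemma 2.1(iv) gives $H\lesssim nM$. Hence $S_n\le\tau+H/(\pi n)\lesssim C_n$ along our sequence. ∎

**Proof of (ii).** Let $N_{k+1}=N_k^{1/\beta}$, with $N_1$ large, and
$$f(x)=g(x)\Big(1+\sum_{k\ge1}\sum_{i\ge0}4^{-i}N_k^{-\beta}\cos(2^iN_kx)\Big).$$
This is a density of the form (4.1). For $\delta\ge1$,
$$T(\delta)^{1/2}\lesssim\sum_{2^iN_k>\delta/2}4^{-i}N_k^{-\beta}\lesssim\sum_i4^{-i}(2^i/\delta)^\beta\lesssim\delta^{-\beta}.$$

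Fix $\theta>0$, small enough in terms of $\beta$ for the inequalities below, and put $u_k=N_k^{-\beta/2-\theta}$. For $0<u\le u_2$, define $k$ by $u_{k+1}<u\le u_k$ and write $N=N_k$. Then
$$N^{-1/2-\theta/\beta}<u\le N^{-\beta/2-\theta}.\tag{6.2}$$

*The conventional estimator.* Use the comb kernel with $h=uN_{k-1}^{\beta/2-1}$, tuned to $N_k$ and $N_{k+1}$ with widths $uN_k^{\beta/2}$ and $N_{k+1}^{-\theta}$. Then
$$\Sigma:=\sum_jN_j^{-\beta}\min(1,\rho(N_j)+h)^2\lesssim u^2.$$
Indeed, the terms with $j<k$ give $\lesssim h^2N_{k-1}^{2-\beta}=u^2$. The terms $j=k$ and $j=k+1$ give $\lesssim u^2+u_{k+1}^2$. The others give $\lesssim N_{k+1}^{-1}\le u_{k+1}^2$, provided $\beta+2\theta\le1$.

Since $\rho(2^iN_j)\le2^i\rho(N_j)$, inequality (4.4) yields
$$B^{1/2}\lesssim h^2+\sum_{i\ge0}\min(4^{-i},\Sigma)\lesssim u^2\log(1/u).$$
By (4.3),
$$R(K)\lesssim V(u):=u^{-2}N^{\beta(1-\beta)/2+\theta/\beta}.$$
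For small $\theta$, (6.2) gives $1\le V(u)\le u^{-3}$. Thus, for all $n$,
$$C_n\lesssim u^4\log^2(1/u)+V(u)/n.\tag{6.3}$$

*The sinc estimator.* Choose $i\ge0$ with $2^i\le u_k/u<2^{i+1}$. The frequency $2^iN$ has amplitude $4^{-i}N^{-\beta}\ge u^2N^{2\theta}$. By (6.2), for small $\theta$,
$$\frac{2^iN}{V(u)}\ge\frac12N^{(1-\beta)^2/2-\theta(1+2/\beta)}\ge\frac12N^{4\theta}.$$
Also $N\ge1/u$ when $\theta\le\beta/2$. Lemma 4.1 now gives, for all $n$,
$$S_n\gtrsim u^{-4\theta}\min(u^4,V(u)/n).\tag{6.4}$$

For large $n$, let $u$ be the smallest number of the form $2^{-l}\le u_2$ with $V(u)\le nu^4$. It exists because $V\ge1$. Then $V(u/2)>n(u/2)^4$, and hence $u\le2n^{-1/7}$. Applying (6.3) at $u$ and (6.4) at $u/2$, we obtain
$$\frac{S_n}{C_n}\gtrsim\frac{u^{-4\theta}}{\log^2(1/u)}\gtrsim n^{\theta/2}.$$
Any $\lambda\in(0,\theta/2)$ will do. ∎

## 7. The rate of conventional estimators and smoothness of the density

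For a kernel of fixed shape, a rate of convergence is known to correspond to Besov smoothness of $f$; see Kerkyacharian and Picard (1993) and, for the sup-norm, Bertin and Rivoirard (2009). With arbitrary conventional kernels the correspondence is different. Recall that, for $\beta>0$, the condition $T(\delta)=O(\delta^{-2\beta})$ defines the Besov space $B^\beta_{2,\infty}$.

**Theorem 7.1.** *Let $2/3\le\gamma<4/5$, and put*
$$\beta=12-\frac8\gamma,\qquad\sigma=\frac{2\beta}{2\beta+1}=\frac{24\gamma-16}{25\gamma-16}.$$

*(i) If $f\in L_2$ and $C_n=O(n^{-\gamma})$, then $T(\delta)=o(\delta^{-2\beta})$ and $S_n=o(n^{-\sigma})$.*

*(ii) For every positive sequence $\varepsilon_n\to0$ there is a bounded continuous density with $C_n=O(n^{-\gamma})$ and $S_n\ge\varepsilon_nn^{-\sigma}$ for infinitely many $n$.*

**Proof.** (i) It suffices to prove the statement about $T$. It is trivial if $\gamma=2/3$ or $\int t^4d\mu<\infty$, so we exclude these cases. For each $n$ take a kernel with $M\le2C_n$. Lemma 5.1(ii) with $r=1/2$ and Lemma 2.1(iv) show that $nM^{5/4}\to\infty$.

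Fix $\varepsilon>0$ and put $r=1/(2c_1\varepsilon nM^{5/4})$. Then $r\to0$, and $M/r^4=(2c_1\varepsilon)^4n^4M^6\to0$ because $\gamma>2/3$. Inequality (5.2) is false for this $r$, so alternative (a) of Lemma 2.2 holds for large $n$.

Put $\delta_n=c_1rnM=M^{-1/4}/(2\varepsilon)$. Since $n\lesssim M^{-1/\gamma}$ and $6-4/\gamma=\beta/2$,
$$T(\delta_n)\lesssim\varepsilon^4n^4M^6\lesssim\varepsilon^4M^{\beta/2}\lesssim\varepsilon^{4-2\beta}\delta_n^{-2\beta},$$
with constants independent of $\varepsilon$. We have $\delta_n\to\infty$, and $\delta_{n+1}\le\sqrt2\,\delta_n$ by (2.4). Therefore $\limsup\delta^{2\beta}T(\delta)\lesssim\varepsilon^{4-2\beta}$. As $\beta<2$, we may let $\varepsilon\to0$.

(ii) Take (4.1) with $W_k=1$ and $a_k=N_{k-1}^{-2}N_k^{-\beta}$, where $N_0=2$ and $N_k=n_k^{1/(1+2\beta)}$. Choose the integers $n_k$ successively so that $N_k\ge2N_{k-1}$ and $k\varepsilon_{n_k}\le N_{k-1}^{-4}$. By Lemma 4.1, $S_{n_k}\gtrsim k\varepsilon_{n_k}n_k^{-\sigma}$.

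For any large $n$, put $u=n^{-\gamma/4}$ and choose $k$ with $N_{k-1}\le1/u<N_k$. Use the comb kernel with $h=uN_{k-1}^{\beta/2-1}$, tuned to $N_k$ with width $w=\min(1,u/a_k^{1/2})$. In (4.4), the terms with $j<k$ contribute $\lesssim h^2N_{k-1}^{2-\beta}=u^2$. The term $j=k$ contributes $\lesssim u^2$, and those with $j>k$ contribute $\lesssim N_k^{-2}\le u^2$. Moreover,
$$R(K)\lesssim\frac1{hw}=\max\left(\frac{N_{k-1}^{1-\beta/2}}u,\ \frac{(N_{k-1}N_k)^{-\beta/2}}{u^2}\right)\le u^{\beta/2-2}=nu^4.$$
Hence $C_n\lesssim u^4=n^{-\gamma}$. ∎

In particular, the rate $n^{-2/3}$ for conventional kernels implies no rate at all for the sinc estimator, whereas any larger exponent forces it to converge at a power rate.
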